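# When Does Mean-Field Microcanonical Gradient Descent Reach Maximum Entropy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field microcanonical gradient descent approximates a maximum-entropy distribution by moving a batch of noise samples until their average energy matches a target. We determine the smooth energies for which this approximation is exact. For every initial distribution and stable step size, exactness is equivalent to two closure conditions on the span of the energy statistics. These force the statistics to be quadratic, with Hessians forming a Jordan algebra. For stationary signals generated from white noise, only the mean and the powers in disjoint frequency bands qualify. For finite-range energies and a generic target at small distance $\varepsilon$ from the energy of the noise, the best Kullback–Leibler divergence per coordinate, over all batch sizes and stopping times, is zero, of order $\varepsilon^4$, or of order $\varepsilon^2$. It is zero only for the mean and the variance.

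## 1 Introduction

A maximum-entropy model reproduces a chosen list of statistics and assumes nothing else about the data. Given an energy function $\Phi:\mathbb R^d\to\mathbb R^K$, a target $\alpha$ and a reference density $q_0$, the *macrocanonical ensemble* is

$$p_\alpha(x)\propto e^{\beta\cdot\Phi(x)}q_0(x),\qquad \mathbb E_{p_\alpha}\Phi=\alpha .$$

It maximizes entropy relative to $q_0$ under the constraint. If $q_0$ is Gaussian white noise and $|x|^2$ is among the statistics, it also maximizes the differential entropy $H$. Every $q$ with mean energy $\alpha$ then has Kullback–Leibler (KL) divergence

$$\mathcal D_{\rm KL}(q\,\|\,p_\alpha)=H(p_\alpha)-H(q).\tag{1}$$

Sampling $p_\alpha$ is expensive. The microcanonical gradient descent model (MGDM) of Bruna and Mallat [2] instead applies gradient descent to a sample of $q_0$. Häggbom, Karlsmark and Andén [1] observed that this can collapse the entropy. They proposed a mean-field version (MF–MGDM), which updates $N$ independent samples together:

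$$x^{(n)}\leftarrow x^{(n)}+\gamma J_\Phi^\top(x^{(n)})\,(\alpha-\overline\Phi),\qquad \overline\Phi=\frac1N\sum_{n=1}^N\Phi(x^{(n)}).\tag{2}$$

The case $N=1$ is MGDM. In their autoregressive example, the divergence decreases with $N$ and becomes very small.

This raises the question of whether a large batch removes the error altogether. We show that it does so only for a short, explicit list of energies. For all other finite-range energies, we find the order of the entropy that is lost near white noise, and show that no batch size or stopping time avoids the loss.

Section 2 reviews earlier work. Section 3 computes the loss in the autoregressive example and defines exactness. Section 4 states the results, which are proved in Appendices A–D.

## 2 Related work

Bruna and Mallat [2] proved that MGDM shares symmetries with the maximum-entropy ensemble, and bounded its entropy from below. The bound was extended to batches in [1], and the symmetry results to generator networks in [4]. These results do not decide whether the maximum is attained.

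The closest work is the moment guided diffusion of Lempereur et al. [3], which injects noise in order to approach maximum entropy. Its authors point out that microcanonical descent has no such guarantee. They show that their own sampler needs no noise when the start is Gaussian and the energy consists of all quadratic monomials. Our closure conditions (5) also appear in [3], as necessary conditions for their diffusion to solve a variational problem on path space, with a proof that *polynomial* energies satisfying them have degree at most two. We show that the conditions are necessary and sufficient for the *final law* of the descent to be correct, and we remove the polynomial assumption. We know of no earlier characterization of exactness for MGDM or MF–MGDM.

Jordan algebras of matrices are classical in Gaussian statistics [7, 8] and in the theory of affine processes [9]. The matrix exponential in Section 3.1 is the one found for matrix factorization with commuting measurements [5], and the resulting spectrum is Bloomfield's exponential model [6]. Our proofs use the calculus of diffusion generators [11], a theorem of Kaplan and Yorke [10], and a standard estimate from lazy training [12].

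## 3 Missing the ensemble

### 3.1 An illustrative example

Consider the AR(1) energy of [1], with periodic indices and $d$ even:

$$\Phi(x)=\Big(\frac1d\sum_i x_ix_{i-1},\ \frac1d\sum_i x_i^2\Big)=\frac1d\big(x^\top Sx,\ |x|^2\big),\qquad \alpha=(\varphi,1),\quad|\varphi|<1 .$$

Here $S$ is symmetric with eigenvalues $\cos(2\pi j/d)$. Start from standard white noise, with an infinite batch and an infinitesimal step.

The velocity is a combination of $Sx$ and $x$, so the law stays Gaussian with covariance $e^{vS+uI}$. Up to a change of speed, $(v,u)$ follows the gradient flow of $d^{-1}\operatorname{Tr}e^{vS+uI}-\varphi v-u$. This function is strictly convex and coercive, so the flow converges. As $d\to\infty$, the final spectrum becomes

$$e^{v\cos\omega}/I_0(v),\qquad\text{where } I_1(v)/I_0(v)=\varphi$$

and $I_k$ are the modified Bessel functions. The ensemble $p_\alpha$ becomes the AR(1) process, whose spectrum is the *reciprocal* of an affine function of $\cos\omega$. By (1), the divergence per coordinate tends to

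$$\tfrac12\log\big[(1-\varphi^2)I_0(v)\big]=\tfrac18\varphi^4+O(\varphi^6).\tag{3}$$

For the values $\varphi=0.1$ and $d=1024$ used in [1], this gives about $0.013$ nats in total, below the $0.09$ reported there for $N=128$. For $\varphi=0.9$, it gives about $0.96$ nats *per coordinate*.

### 3.2 Exactness

Unless stated otherwise, $\Phi$ is smooth with bounded second derivatives, and $1,\Phi_1,\dots,\Phi_K$ are linearly independent. The density $q_0$ is smooth and positive, has all moments, and satisfies $\mathbb E_0e^{c|\Phi|}<\infty$ for some $c>0$. Write $\Phi_h=h\cdot\Phi$ and

$$\alpha_0=\mathbb E_0\Phi,\qquad \Sigma=\operatorname{Cov}_0\Phi,\qquad G=\mathbb E_0[J_\Phi J_\Phi^\top].$$

Both matrices are positive definite. We take $0<\gamma<2/\|G\|$, the range in which the linearized descent is stable.

With an infinite batch, (2) reads

$$X_{t+1}=X_t+\nabla f_t(X_t),\qquad f_t=\gamma\Phi_{r_t},\qquad r_t=\alpha-\mathbb E\Phi(X_t),\qquad X_0\sim q_0.\tag{4}$$

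Call $\alpha$ *regular* if

- $\sum_t|r_t|<\infty$,
- $\sup_x\|D^2f_t(x)\|<1$ for every $t$, and
- $\gamma\|\mathbb E[J_\Phi J_\Phi^\top(X_\infty)]\|<2$.

The first two conditions make $X_0\mapsto X_\infty$ a bi-Lipschitz $C^1$ diffeomorphism, so the descent is a normalizing flow as in [1]. All targets near $\alpha_0$ are regular, by Lemma A.1.

For regular $\alpha$, the law $q_\alpha$ of $X_\infty$ has mean energy $\alpha$. The descent is *exact at $\alpha$* if $q_\alpha=p_\alpha$. Equivalently, $\log(q_\alpha/q_0)$ belongs to

$$\mathcal V=\operatorname{span}\{1,\Phi_1,\dots,\Phi_K\}.$$

## 4 Exact energies

### 4.1 The criterion

Let $\Gamma(f,g)=\nabla f\cdot\nabla g$ and $\mathcal Lf=\Delta f+\nabla\log q_0\cdot\nabla f$. We call $\mathcal V$ *closed* if

$$\mathcal L\mathcal V\subset\mathcal V\qquad\text{and}\qquad\Gamma(\mathcal V,\mathcal V)\subset\mathcal V.\tag{5}$$

For targets far from $\alpha_0$ we use an analyticity assumption.

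**(A)** The function $\log q_0$ is real analytic. For $w\equiv1$ or $w(x)=1+|x|$, and some $\delta>0$, $\Phi$ extends holomorphically to the complex balls $|z-x|<\delta w(x)$, $x\in\mathbb R^d$, with $\|J_\Phi(z)\|\le Cw(x)$ there.

With Gaussian noise, (A) holds for quadratic energies. It also holds for first moments of a scattering transform whose modulus is smoothed to $\sqrt{\eta^2+|\cdot|^2}$.

**Theorem 4.1.** *The following are equivalent.*

1. *The descent is exact at every regular target.*
2. *As $\varepsilon\downarrow0$, $\mathcal D_{\rm KL}(q_{\alpha_0+\varepsilon h}\,\|\,p_{\alpha_0+\varepsilon h})=o(\varepsilon^4)$ for all $h$ in a set of positive Lebesgue measure.*
3. *$\mathcal V$ is closed.*

*Under (A), the regular targets form an open set. If $\mathcal V$ is not closed, the descent is then inexact at almost every target in the connected component of $\alpha_0$.*

Thus an error smaller than fourth order is no error at all. The criterion depends only on $\mathcal V$ and $q_0$, so reweighting the statistics or changing the step size cannot restore exactness. The main point of the proof is that the errors made at different steps cannot cancel in the final law.

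The next result shows that a better initial distribution cannot help either, unless the energy is already quadratic.

**Theorem 4.2.** *Let $\mathcal V$ be any finite-dimensional space of smooth functions on $\mathbb R^d$ with $1\in\mathcal V$ and $\Gamma(\mathcal V,\mathcal V)\subset\mathcal V$. Then $\mathcal V$ consists of polynomials of degree at most two. Their Hessians form a Jordan algebra, that is, a space of symmetric matrices closed under $(A,B)\mapsto AB+BA$.*

*For Gaussian white noise, the closed spaces are exactly*

$$\{c+b\cdot x+x^\top Ax:\ c\in\mathbb R,\ b\in E,\ A\in\mathcal A\},$$

*where $\mathcal A$ is such a Jordan algebra and $E$ is a subspace with $\mathcal AE\subset E$.*

In particular, if $\Phi$ is Lipschitz, as assumed for the entropy bound in [1], it can satisfy Theorem 4.1 only by being affine.

### 4.2 An illustrative example – revisited

Let the noise be white and let $\Phi$ be invariant under cyclic shifts. Then $E$ contains only constant vectors, and the matrices in $\mathcal A$ are diagonal in the Fourier basis. Their symbols form an algebra of real functions on a finite set, and such an algebra is spanned by indicators of disjoint sets. Hence, up to affine recombination, *the exact stationary energies are the powers in disjoint frequency bands, with or without the sample mean.*

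The AR(1) energy contains the symbol $\cos\omega$ but not $\cos^2\omega$, when $d\ge4$. It satisfies the first condition in (5) and fails the second. This accounts for the exponent in (3).

### 4.3 Finite batches

The same criterion governs finite batches. Call a law on $\mathbb R^{Nd}$ *microcanonical* if its density relative to $q_0^{\otimes N}$ is a function of $\overline\Phi$. When $\log q_0\in\mathcal V$, this says that batches of equal energy are equally likely. The next result allows higher-degree energies, such as the quartic one used for financial data in [1].

**Theorem 4.3.** *Replace the Hessian bound and the exponential moment assumption by polynomial growth of $\Phi$ and $J_\Phi$. Consider (2) in continuous time.*

*If $\mathcal V$ is closed, the law of the batch is microcanonical for all $N$, all targets and all times. Conversely, if for some $N>K$ it is microcanonical at all small times for an open set of targets, then $\mathcal V$ is closed.*

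The restriction on $N$ cannot be dropped. For white noise and $\Phi(x)=|x|^4$, the law with $N=1$ is microcanonical by rotational symmetry. The theorem shows that coupling two samples destroys this property.

### 4.4 Entropy rate

We now let the signal length grow. Let $q_0=\mathcal N(0,I_d)$ and

$$\Phi(x)=\frac1d\sum_{i\in\mathbb Z/d\mathbb Z}U(x_{i+1},\dots,x_{i+m}),$$

where $U:\mathbb R^m\to\mathbb R^K$ is fixed and smooth, with bounded second derivatives. For $d\ge2m$, the matrices $G_*=dG$ and $\Sigma_*=d\Sigma$ do not depend on $d$. We take $\gamma=\gamma_*d$ with $0<\gamma_*<2/\|G_*\|$.

Let $q_T^N$ be the law of the batch after $T$ steps, and put

$$D_d(\alpha)=\inf_{N,T}\ \frac1{Nd}\,\mathcal D_{\rm KL}\big(q_T^N\,\|\,p_\alpha^{\otimes N}\big).$$

The infimum includes the infinite batch, for which the term means $d^{-1}\mathcal D_{\rm KL}(\operatorname{Law}X_T\,\|\,p_\alpha)$ with $T\le\infty$.

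**Theorem 4.4.** *For almost every $h$ there are $c,C,\varepsilon_0>0$ such that the following holds for $\alpha=\alpha_0+\varepsilon h$, $0<\varepsilon<\varepsilon_0$ and $d\ge d_0(\varepsilon)$.*

- *(a) If $\mathcal V$ is spanned by $1$ and one or both of $\sum x_i$ and $\sum x_i^2$, then $D_d(\alpha)=0$.*
- *(b) If $\mathcal V$ is any other space spanned by homogeneous polynomials of degree at most two, then $c\varepsilon^4\le D_d(\alpha)\le C\varepsilon^4$.*
- *(c) In all remaining cases, $c\varepsilon^2\le D_d(\alpha)\le C\varepsilon^2$.*

The lower bounds cover the original MGDM and early stopping. They come from statistics that reveal the error in a single long sample. In case (c), there is a local statistic that the ensemble shifts to first order and the descent does not. In case (b), let $n$ be the largest constrained lag. To leading order, the descent produces at most half of the ensemble's autocovariance at lag $2n$ once lag $n$ is matched.

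## 5 Limitations

The rates in Theorem 4.4 concern targets near the energy of the noise. For distant targets, Theorem 4.1 needs (A), covers one connected component, and allows a null set of exact targets. The unsmoothed modulus is outside our assumptions, and quartic energies are covered only by Theorems 4.2 and 4.3. Finally, we compare the descent with its maximum-entropy ensemble. Either may be the better model for a given data set.

## 6 Conclusions

Mean-field coupling counteracts the entropy collapse described in [1], but a second loss remains, caused by moving samples only along the gradients of the statistics. It vanishes identically only for the quadratic energies characterized above. For any finite-range energy beyond the mean and the variance, and generic targets near white noise, it is proportional to the length of the signal. Removing it requires changing the update rule.

## A Appendix – Proof of Theorem 4.1

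### A.1 Two lemmas

**Lemma A.1.** *Let $\overline\Phi$ map a Hilbert space to $\mathbb R^K$ and have a Lipschitz derivative. Let $X_{t+1}=X_t+\gamma D\overline\Phi(X_t)^*r_t$ with $r_t=\alpha-\overline\Phi(X_t)$. Suppose that $R=I-\gamma D\overline\Phi(X_0)D\overline\Phi(X_0)^*$ has norm at most $\rho<1$. If $|r_0|$ is small, then*

$$|r_t|\le\Big(\frac{1+\rho}2\Big)^t|r_0|,\qquad \sum_t|r_t-R^tr_0|=O(|r_0|^2),$$

$$X_T-X_0=\gamma D\overline\Phi(X_0)^*\sum_{t<T}r_t+O(|r_0|^2)\quad\text{for all }T.$$

*The constants depend only on $\gamma$, $\rho$ and the Lipschitz constant.*

*Proof.* Taylor's formula gives $r_{t+1}=Rr_t+O\big((\|X_t-X_0\|+|r_t|)\,|r_t|\big)$. The first bound follows by induction, together with $\|X_t-X_0\|=O(|r_0|)$. Inserting these bounds in the recursions for $r_t$ and $X_t$ and summing gives the other two. ∎

For (4), we apply the lemma in $L^2(q_0;\mathbb R^d)$, where $R=I-\gamma G$.

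**Lemma A.2.** *Suppose $\mathcal L\mathcal V\subset\mathcal V$. Let $\tau\ge0$, and let $P$ be a positive definite symmetric matrix commuting with $G$. If*

$$\Psi(h):=\Gamma(\Phi_{Ph},\mathcal L\Phi_h)+\tau\,\mathcal L\Gamma(\Phi_h,\Phi_h)\in\mathcal V\quad\text{for all }h,$$

*then $\mathcal V$ is closed. This also holds under the assumptions of Theorem 4.3.*

*Proof.* Integration by parts with cutoffs $\chi(x/\varrho)$, $\varrho\to\infty$, gives $\mathbb E_0[g\,\mathcal Lf]=-\mathbb E_0\Gamma(f,g)$ for $f,g\in\mathcal V$. Hence

$$\mathcal L\Phi_h=-(Mh)\cdot(\Phi-\alpha_0),\qquad M=\Sigma^{-1}G.$$

Let $B(x)$ be the symmetric matrix $J_\Phi J_\Phi^\top$ minus its entrywise $L^2(q_0)$ projection on $\mathcal V$. We must show $B=0$. By polarization, the hypothesis says that

$$\tau\mathcal LB-\tfrac12(PBM+M^\top BP)$$

has entries in $\mathcal V$. In particular $\tau\mathcal LB\in L^2(q_0)$. Pair this matrix with $G^{-1}BG^{-1}$, whose entries are orthogonal to $\mathcal V$. This gives

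$$\mathbb E_0\operatorname{Tr}\big(B\,G^{-1}P\,B\,\Sigma^{-1}\big)=\sum_b\mathbb E_0[b\,\tau\mathcal Lb],$$

where $b$ runs over the entries of $G^{-1/2}BG^{-1/2}$.

For a cutoff $\chi$,

$$\mathbb E_0[\chi^2b\,\mathcal Lb]=-\mathbb E_0[\chi^2|\nabla b|^2]-2\,\mathbb E_0[\chi b\,\nabla\chi\cdot\nabla b]\le\mathbb E_0[b^2|\nabla\chi|^2],$$

which tends to zero as the cutoff is removed. So the right side is nonpositive. The left side is at least $c\,\mathbb E_0\|B\|^2$, because $G^{-1}P$ and $\Sigma^{-1}$ are symmetric positive definite. Thus $B=0$. ∎

### A.2 Statement 2 implies statement 3

Let $\alpha=\alpha_0+\varepsilon h$, and let $\ell_t$ be the log-density of $X_t$ relative to $q_0$. Put $V=-\log q_0$. By the change of variables formula,

$$\begin{aligned}\ell_{t+1}(X_{t+1})-\ell_t(X_t)&=V(X_t+\nabla f_t)-V(X_t)-\log\det(I+D^2f_t)\\&=-\mathcal Lf_t+\tfrac12\big(\nabla f_t^\top D^2V\,\nabla f_t+\operatorname{Tr}(D^2f_t)^2\big)+O(|r_t|^3),\end{aligned}$$

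with all terms evaluated at $X_t$. By Bochner's identity, the expression in parentheses equals $\frac12\mathcal L\Gamma(f_t,f_t)-\Gamma(f_t,\mathcal Lf_t)$.

Follow the trajectory that ends at a given point $x$. By Lemma A.1 it stays within $O(\varepsilon)$ of $x$, and

$$\mathcal Lf_s(X_s)=\mathcal Lf_s(x)-\sum_{t\ge s}\Gamma(f_t,\mathcal Lf_s)(x)+O(\varepsilon^2|r_s|).$$

These estimates are locally uniform in $x$. Summing over the steps gives

$$\ell_\infty=-\sum_s\mathcal Lf_s+\sum_s\Big[\Gamma\Big(\tfrac12f_s+\sum_{t>s}f_t,\ \mathcal Lf_s\Big)+\tfrac14\mathcal L\Gamma(f_s,f_s)\Big]+O(\varepsilon^3).$$

In the second sum we may replace $r_t$ by $\varepsilon R^th$. Moreover,

$$\gamma\Big(\tfrac12R^s+\sum_{t>s}R^t\Big)=PR^s,\qquad P=G^{-1}-\tfrac\gamma2I,$$

and $P$ is positive definite exactly when $\gamma<2/\|G\|$. With this $P$ and $\tau=\gamma/4$ in the definition of $\Psi$, we obtain

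$$\ell_\infty=-\sum_s\mathcal Lf_s+\varepsilon^2F(h)+O(\varepsilon^3),\qquad F(h)=\gamma\sum_{s\ge0}\Psi(R^sh).\tag{6}$$

Suppose that $\mathcal V$ is not closed. There are two cases.

- If $\mathcal L\mathcal V\not\subset\mathcal V$, then (6) gives $\ell_\infty=-\varepsilon\mathcal L\Phi_{G^{-1}h}+O(\varepsilon^2)$. The leading term lies outside $\mathcal V$ for all $h$ outside a proper subspace.
- If $\mathcal L\mathcal V\subset\mathcal V$, the first term of (6) lies in $\mathcal V$. Since $\gamma\Psi(h)=F(h)-F(Rh)$, Lemma A.2 shows that $F(h)\notin\mathcal V$ for some $h$. As $F$ is quadratic in $h$, this holds for almost every $h$.

In both cases, for almost every $h$ and a sufficiently large ball $\mathcal B$, the $L^2(\mathcal B)$ distance from $\ell_\infty$ to $\mathcal V$ is at least $c\varepsilon^2$ for small $\varepsilon$.

By the inverse function theorem, $\log(p_\alpha/q_0)$ is an element of $\mathcal V$ of size $O(\varepsilon)$. So $u=q_\alpha/p_\alpha$ tends to $1$ uniformly on $\mathcal B$, and

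$$\mathcal D_{\rm KL}(q_\alpha\|p_\alpha)=\int(u\log u-u+1)\,p_\alpha\ \ge\ c\int_{\mathcal B}(\log u)^2\ \ge\ c'\varepsilon^4 .$$

This contradicts statement 2.

### A.3 Statement 3 implies statement 1

By Theorem 4.2, proved independently below, $\mathcal V$ consists of quadratic polynomials. Under the flow of $\nabla g$ with $g\in\mathcal V$, a relative log-density evolves by

$$\partial_s\ell=-\Gamma(g,\ell)-\mathcal Lg.$$

By (5), this is an affine differential equation in $\mathcal V$. So the flow preserves the property $\ell\in\mathcal V$.

Now take $f\in\mathcal V$ with Hessian $A$, where $\|A\|<1$. If $g\in\mathcal V$ has gradient $A^j\nabla f$, then $\frac12\Gamma(f,g)\in\mathcal V$ has gradient $A^{j+1}\nabla f$. Hence some $g\in\mathcal V$ has

$$\nabla g=\lambda(A)\nabla f,\qquad\lambda(a)=\frac{\log(1+a)}a .$$

Along the flow of this field, $\nabla f(x_s)=(I+A)^s\nabla f(x_0)$. Integrating gives $x_1=x_0+\nabla f(x_0)$.

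Every step of (4) at a regular target is therefore the time-one map of such a flow. So $\ell_t\in\mathcal V$ for all $t$, and $\ell_\infty\in\mathcal V$ as a pointwise limit. This proves statement 1, which trivially implies statement 2.

### A.4 Distant targets

Assume (A) and fix a regular $\alpha$. Cauchy's estimates bound $D^2\Phi$ on the balls of radius $\delta w(x)/2$. The maps $X_0\mapsto X_t$ are uniformly bi-Lipschitz and bounded at the origin, so $w(X_t)$ is comparable to $w(X_0)$. The matrix $G_\infty=\mathbb E[J_\Phi J_\Phi^\top(X_\infty)]$ is positive definite because $X_\infty$ has full support. Hence $\|I-\gamma G_\infty\|<1$.

Run (4) with a complex target $\alpha'$ near $\alpha$, and denote the iterates by $X_t',r_t'$. For fixed $T$, induction shows that they are holomorphic in $\alpha'$ for $t\le T$, with

$$|X_t'-X_t|\le C_T|\alpha'-\alpha|\,w(X_0).$$

Given a small $\eta>0$, choose $T$ and then a neighborhood of $\alpha$ so that $|r_T'|\le\eta$ and $|X_T'-X_\infty|\le\eta w(X_0)$.

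For $t\ge T$, the induction of Lemma A.1 now applies pointwise in $X_0$. It gives

$$|X_t'-X_\infty|\le C\eta\,w(X_0),\qquad r_{t+1}'=\big(I-\gamma G_\infty+O(\eta)\big)r_t'.$$

So the iterates remain in the domain of holomorphy and $r_t'$ decays geometrically, uniformly in $\alpha'$. Thus nearby real targets are regular. Also, for each initial point $x$, both $X_\infty(\alpha,x)$ and $D_xX_\infty(\alpha,x)$ are real analytic in $\alpha$. The same is then true of

$$\ell(\alpha,x)=\log q_0(x)-\log\det D_xX_\infty(\alpha,x)-\log q_0(X_\infty(\alpha,x)).$$

The descent is exact at $\alpha$ if and only if, for all points $x_0,\dots,x_{K+1}$, the determinant with rows

$$\big(1,\ \Phi(X_\infty(\alpha,x_j)),\ \ell(\alpha,x_j)\big)$$

vanishes. Each determinant is analytic in $\alpha$. Exactness on a subset of positive measure of the component of $\alpha_0$ therefore gives exactness on the whole component. Statement 2 follows, so $\mathcal V$ is closed. ∎

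## B Appendix – Proof of Theorem 4.2

**Step 1: Hessians are bounded.** For $f\in\mathcal V$, solve $\dot u=-\frac12\Gamma(u,u)$, $u_0=f$, in the finite-dimensional space $\mathcal V$ for $|t|\le t_0$. Along $\dot x=\nabla u_t(x)$ the velocity is constant, so this flow is $x\mapsto x+t\nabla f(x)$. The derivative of a flow is invertible. Hence $I+tD^2f(x)$ is invertible for all $x$ and $|t|\le t_0$, and $\|D^2f\|\le1/t_0$.

**Step 2: one explicit element.** Every nonzero finite-dimensional real algebra has an element $e\ne0$ with $e^2=0$ or $e^2=e$ [10]. Apply this to the product $\Gamma$ on $\mathcal V/\mathbb R$, assuming $\mathcal V\neq\mathbb R$. After rescaling and adding a constant, we obtain a nonconstant $e\in\mathcal V$ such that either $|\nabla e|$ is constant or $|\nabla e|^2=2e$.

In the first case $D^2e\,\nabla e=0$, so the gradient flow is $x+t\nabla e(x)$ for all real $t$. Invertibility of its derivative gives $D^2e=0$. Thus $e$ is affine.

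In the second case $D^2e\,\nabla e=\nabla e$, so the flow is $x+(\exp t-1)\nabla e(x)$. Invertibility for $t>0$ shows that $e$ is convex. Letting $t\to-\infty$ shows that $\pi(x)=x-\nabla e(x)$ is a smooth retraction onto the closed convex set $Z=\{e=0\}$.

Suppose $Z$ has a relative boundary point $z$. Choose a linear functional $\lambda$ that is nonconstant on $Z$ and maximal on $Z$ at $z$. Then $\lambda\circ\pi$ is maximal at $z$, so $\lambda D\pi(z)=0$. But $D\pi(z)(z'-z)=z'-z$ for $z'\in Z$, a contradiction.

So $Z$ is an affine subspace. A convex function vanishing on $Z$ is invariant under translations along $Z$, so $\nabla e\perp Z$ and $\pi$ is the orthogonal projection. In suitable Euclidean coordinates $x=(x',x'')$, we have $e=\frac12|x'|^2$.

In both cases $e$ is unbounded. By Step 1, bounded elements of $\mathcal V$ have bounded gradients, so they form a $\Gamma$-closed subspace. Applying the present step to that subspace shows that *bounded elements of $\mathcal V$ are constant*.

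**Step 3: induction on $d$.** The case $d=0$ is trivial.

Suppose first that $e=\frac12|x'|^2\in\mathcal V$. Then $\Gamma(e,\cdot)$ generates the dilations $f\mapsto f(sx',x'')$, which therefore preserve $\mathcal V$. The Taylor coefficients $f_j$ in $s$ at $0$ lie in $\mathcal V$ and are homogeneous polynomials of degree $j$ in $x'$. By Step 1, $f_j=0$ for $j\ge3$.

At each point, the dilates of $f-f_0-f_1-f_2$ form an exponential polynomial in $\log s$ that vanishes faster than every power of $s$. Hence $f=f_0+f_1+f_2$. Bounded Hessians force the coefficients of $f_2$ to be constant in $x''$, and those of $f_1$ to be affine. Finally, the elements of $\mathcal V$ depending only on $x''$ form a $\Gamma$-closed space in lower dimension, so $f_0$ is quadratic.

Suppose instead that $\mathcal V$ contains nonzero linear functions. Choose orthonormal coordinates $(x',x'')$ so that they are exactly the linear functions of $x'$. For each coordinate $x_j$ of $x'$, the operator $\partial_j=\Gamma(x_j,\cdot)$ preserves $\mathcal V$.

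For $f\in\mathcal V$, the function $\partial_j^2f$ is a bounded element of $\mathcal V$, hence constant. So $f=cx_j^2+ax_j+b$, with $a,b$ independent of $x_j$, and the Hessian bound forces $a$ to be affine. Thus $\partial_jf$ is an affine element of $\mathcal V$, and depends only on $x'$. It follows that $f$ is a quadratic polynomial in $x'$ plus $f(0,x'')$. These restrictions form a $\Gamma$-closed space in lower dimension, so they are quadratic too.

**Step 4: the algebra.** If $f,g$ have Hessians $A,B$, then $\Gamma(f,g)$ has Hessian $AB+BA$. For white noise of variance $\sigma^2$, $\mathcal L=\Delta-\sigma^{-2}x\cdot\nabla$. A space of quadratics containing $1$ is invariant under $\mathcal L$ if and only if it is the sum of its homogeneous parts. Since $\Gamma(x^\top Ax,b\cdot x)=2Ab\cdot x$, the stated description follows. ∎

## C Appendix – Proof of Theorem 4.3

A bar denotes the batch average. Let $W$ be the vector field on $\mathbb R^{Nd}$ with components $J_\Phi^\top(x^{(n)})(\alpha-\overline\Phi)$. It is the negative gradient of a nonnegative function, so its flow exists for all positive times. Its divergence relative to $q_0^{\otimes N}$ is

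$$\omega=N(\alpha-\overline\Phi)\cdot\overline{\mathcal L\Phi}-\operatorname{Tr}\overline{J_\Phi J_\Phi^\top}.$$

On the image of the flow, the relative log-density satisfies

$$\partial_t\ell+W\cdot\nabla\ell=-\omega,\qquad\ell_0=0.\tag{7}$$

Suppose $\mathcal V$ is closed. Then $\omega$ is a function of $\overline\Phi$, and $\overline\Phi$ solves an autonomous equation. Given the path of $\overline\Phi$, the particle equations are affine by Theorem 4.2. So a backward trajectory exists exactly as long as its energy path does. Both the image of the flow and the solution of (7) are therefore determined by $\overline\Phi$, and the law is microcanonical.

For the converse, call a smooth function *basic* if its differential vanishes on $\ker D\overline\Phi$ wherever $D\overline\Phi$ has rank $K$.

We claim that if $N>K$ and $\overline g$ is basic, then $g\in\mathcal V$. No nonzero $\Phi_h$ is constant, so we can fix $K$ particles whose Jacobians together have rank $K$. For any positions of the other particles, there is then a vector $\lambda$ with $\nabla g(x^{(n)})=J_\Phi^\top(x^{(n)})\lambda$ for all $n$. The fixed particles determine $\lambda$. Varying another particle shows that $g-\Phi_\lambda$ is constant.

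If the law is microcanonical at small times, then $\partial_t\ell|_{t=0}=-\omega$ and $\partial_t^2\ell|_{t=0}=W\cdot\nabla\omega$ are basic. Both are polynomials in $\alpha$, so their coefficients are basic.

The part of $\omega$ that is linear in $\alpha$ is $N\,\overline{\mathcal L\Phi_\alpha}$. By the claim, $\mathcal L\mathcal V\subset\mathcal V$. The quadratic part of $W\cdot\nabla\omega$ is $N\,\overline{\Gamma(\Phi_\alpha,\mathcal L\Phi_\alpha)}$. By the claim and Lemma A.2 with $P=I$ and $\tau=0$, $\mathcal V$ is closed. ∎

## D Appendix – Proof of Theorem 4.4

For a function $g$ of $m$ consecutive coordinates, let $\overline g$ denote its average over all shifts and all samples. For one sample and square-integrable $g,g'$, the quantity

$$[g,g']=d\operatorname{Cov}_0(\overline g,\overline{g'})$$

is independent of $d\ge2m$. Since $\overline g$ is constant exactly when $[g,g]=0$, linear relations between such averages do not depend on $d$. Neither does the division into cases (a)–(c).

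Cases (a) and (b) together are equivalent to $\mathcal L\mathcal V\subset\mathcal V$. Indeed, $\mathcal L$ is then symmetric on $\mathcal V$, so $\mathcal V$ is spanned by eigenfunctions. Each eigenfunction is a combination of Hermite polynomials of a single degree, and this degree is at most two by the Hessian bound. The converse is immediate.

All constants below are independent of $d$, $N$ and $T$.

### D.1 The descent

Give $\mathbb R^{Nd}$ the norm $\|x\|^2=|x|^2/(Nd)$. If $g$ has bounded Hessian, then $D\overline g$ is Lipschitz in this norm, uniformly in $N$ and $d$. The update (2) is the one in Lemma A.1, with step $\gamma_*$.

Averages of square-integrable local functions of the noise have variance $O(1/(Nd))$. So, for $d\ge d_0(\varepsilon)$, there is an event $\mathcal E$ of probability at least $1/2$ on which the finitely many initial averages used below are within $\varepsilon^3$ of their means. On $\mathcal E$, Lemma A.1 gives

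$$\sum_t|r_t|=O(\varepsilon),\qquad X_T-X_0=D\overline\Phi(X_0)^*\theta_T+O(\varepsilon^2),\qquad|\theta_T|=O(\varepsilon).\tag{8}$$

For the infinite batch, the lemma gives the first bound deterministically. The others follow for a single sample by summing its steps, and we read $N=1$ in the estimates below.

Case (a) now follows from Theorem 4.1. For the lower bounds we use, for any event $A$,

$$\mathcal D_{\rm KL}(q\|p)\ge q(A)\log\frac1{p(A)}-\log2.\tag{9}$$

### D.2 The ensemble

For small $\beta$, the density $p\propto e^{d\Phi_\beta}q_0$ satisfies $-D^2\log p\ge\frac12I$. We use two standard consequences [11]:

- The Wasserstein distance satisfies $W_2^2(q_0,p)\le4\,\mathbb E_0|\nabla\log(q_0/p)|^2=O(d|\beta|^2)$.
- Under $p^{\otimes N}$, a Euclidean $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/4}$.

For smooth $g$ with bounded Hessian, we claim that

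$$\mathbb E_p\overline g=\mathbb E_0g+[g,\beta\cdot U]+O(|\beta|^2).\tag{10}$$

Let $(\mathcal P_t)$ be the Ornstein–Uhlenbeck semigroup on $\mathbb R^m$, and put $u=\int_0^\infty(\mathcal P_tg-\mathbb E_0g)\,dt$. Then $-\mathcal Lu=g-\mathbb E_0g$, and $D^2u=\int_0^\infty e^{-2t}\mathcal P_tD^2g\,dt$ is bounded. Integration by parts under $p$ gives

$$\mathbb E_p\overline g-\mathbb E_0g=\mathbb E_p\big[d\,\Gamma(\Phi_\beta,\overline u)\big].$$

The values of the integrand at $x$ and $y$ differ by at most $C|\beta|\,\|x-y\|(1+\|x\|+\|y\|)$. By the Wasserstein bound, replacing $p$ by $q_0$ costs $O(|\beta|^2)$. Integration by parts under $q_0$ then gives (10).

Taking $g=U_k$ yields $\mathbb E_p\Phi=\alpha_0+\Sigma_*\beta+O(|\beta|^2)$. By Brouwer's fixed point theorem, $p_\alpha$ exists and has parameter

$$\beta=\varepsilon\Sigma_*^{-1}h+O(\varepsilon^2).\tag{11}$$

### D.3 Case (c)

The inclusion $\mathcal V\subset\mathbb R+\mathcal L\mathcal V$ would be an equality by dimension, and would give $\mathcal L\mathcal V\subset\mathcal V$. So, for $h$ outside a proper subspace, $\Phi_{\Sigma_*^{-1}h}\notin\mathbb R+\mathcal L\mathcal V$.

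Smooth compactly supported functions are dense in Gaussian $L^2(\mathbb R^m)$. Hence $[g,u]=0$ for all such $g$ only if $\overline u$ is constant. By finite-dimensional duality, there is $g\in C_c^\infty(\mathbb R^m)$ with

$$[g,\mathcal LU_k]=0\quad\text{for all }k,\qquad[g,(\Sigma_*^{-1}h)\cdot U]=1.$$

The $k$th entry of $D\overline g(X_0)D\overline\Phi(X_0)^*$ is an average of local functions with mean $-[g,\mathcal LU_k]=0$. By (8) and Taylor's formula, on $\mathcal E$,

$$\overline g(X_T)=\mathbb E_0g+O(\varepsilon^2)\quad\text{for all }T.$$

On the other hand, (10) and (11) give $\mathbb E_{p_\alpha}\overline g=\mathbb E_0g+\varepsilon+O(\varepsilon^2)$.

The Euclidean Lipschitz constant of $\overline g$ is $O((Nd)^{-1/2})$. So the event $\{\overline g\le\mathbb E_0g+\varepsilon/2\}$ has probability at least $1/2$ under the descent and at most $2e^{-cNd\varepsilon^2}$ under the ensemble. The lower bound follows from (9).

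For the upper bound, use the infinite batch and write $X_\infty=X_0+v(X_0)$. Then $\mathbb E_0|v|^2=O(d\varepsilon^2)$ and $\|Dv\|=O(\varepsilon)$. Since $q_\alpha$ and $p_\alpha$ have the same mean energy,

$$\mathcal D_{\rm KL}(q_\alpha\|p_\alpha)=\mathcal D_{\rm KL}(q_\alpha\|q_0)-\mathcal D_{\rm KL}(p_\alpha\|q_0)\le\mathcal D_{\rm KL}(q_\alpha\|q_0).$$

By Gaussian integration by parts, the right side equals

$$\mathbb E_0\big[\tfrac12|v|^2+\operatorname{Tr}Dv-\log\det(I+Dv)\big]=O(d\varepsilon^2).$$

### D.4 Case (b)

The quadratic forms in $\mathcal V$ are circulant. Their symbols form a fixed space $\mathcal S$ of cosine polynomials, whose maximal degree is some $n\ge1$. For $a\in\mathcal S$, the Fourier coefficients satisfy

$$\hat a(2n)=0,\qquad\widehat{a^2}(2n)=\hat a(n)^2.\tag{12}$$

Let $c_k$ be the empirical autocovariance at lag $k$, computed after subtracting each sample's mean and averaged over the batch.

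Each step applies a Fourier multiplier $1+a_t$, with $a_t\in\mathcal S$ of size $O(|r_t|)$, and may add a constant vector. Put $s=2\sum_{t<T}a_t$. On $\mathcal E$, uniformly in frequency,

$$\prod_{t<T}(1+a_t)^2=1+s+\tfrac12s^2-\sum_{t<T}a_t^2+O(\varepsilon^3).$$

The initial autocovariances up to lag $4n$ are within $O(\varepsilon^3)$ of those of white noise. By (12), after $T$ steps,

$$c_n=\hat s(n)+O(\varepsilon^2),\qquad c_{2n}=\tfrac12\hat s(n)^2-\sum_{t<T}\hat a_t(n)^2+O(\varepsilon^3).$$

Therefore

$$c_{2n}-\tfrac12c_n^2\le C\varepsilon^3\quad\text{on }\mathcal E,\text{ for all }T.\tag{13}$$

The ensemble is Gaussian with spectrum $1/(1-b)=1+b+b^2+O(\varepsilon^3)$, where $b\in\mathcal S$ is linear in $\beta$. By (11), $\hat b(n)=\kappa\varepsilon+O(\varepsilon^2)$, with $\kappa\ne0$ for $h$ outside a hyperplane. For large $d$,

$$\mathbb E_{p_\alpha}c_n=\kappa\varepsilon+O(\varepsilon^2),\qquad\mathbb E_{p_\alpha}c_{2n}=\kappa^2\varepsilon^2+O(\varepsilon^3).$$

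Each $c_k$ is a quadratic form of norm $O(1/(Nd))$ in $Nd$ standard Gaussian variables. By the Hanson–Wright inequality [13], it deviates from its mean by more than $t\le1$ with probability at most $2e^{-cNdt^2}$. So the event $\{c_{2n}-\frac12c_n^2\le\kappa^2\varepsilon^2/4\}$ has probability at most $4e^{-cNd\varepsilon^4}$ under the ensemble. By (13), it has probability at least $1/2$ under the descent. The lower bound follows from (9).

For the upper bound, $q_\alpha$ and $p_\alpha$ are stationary Gaussian laws. Their means agree, being either both zero or both prescribed by $\alpha$. Their spectra are $1+s+O(\varepsilon^2)$ and $1+b+O(\varepsilon^2)$, with $s,b\in\mathcal S$. Equality of the mean energies makes the difference of the spectra orthogonal to $\mathcal S$, so $s-b=O(\varepsilon^2)$. The spectra thus differ by $O(\varepsilon^2)$, and the Gaussian formula for the divergence gives $\mathcal D_{\rm KL}(q_\alpha\|p_\alpha)=O(d\varepsilon^4)$. ∎
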